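# On Maximal Convex Subcones of the $P_0$-Matrix Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Xiu and Han proved that the cone of nonsymmetric positive semidefinite matrices (NS-psd) is the only maximal convex subcone of the $P_0$-matrix cone containing the symmetric positive definite matrices. We improve this theorem in three ways. Firstly, we show that a convex subcone with nonempty interior is maximal if and only if it is cut out by the rank-one limits of its inverses. Every absolute norm produces such a cone. Secondly, we list all maximal convex subcones that are closed under Schur complements. Up to a permutation they are block triangular, and each irreducible diagonal block of order at least three is a diagonally scaled cone of $\ell_p$-accretive matrices, $1\le p\le\infty$. Hence, in order $n\ge3$ and up to diagonal scaling, the NS-psd cone is the only maximal convex subcone that has nonempty interior and is closed under inversion. Finally, we find all sets that can replace the positive definite matrices in the original theorem. For $n\ge2$, the smallest have exactly $n$ elements.

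**Keywords:** $P_0$-matrix; maximal convex subcone; nonsymmetric positive semidefinite matrix; Schur complement; accretive matrix.

**AMS subject classification:** 15B48, 52A20, 90C33.

## 1 Introduction

Let $\mathcal M^n$ be the space of real $n\times n$ matrices, with Frobenius norm $\|\cdot\|$. Write $\mathcal P_0$ for the cone of matrices whose principal minors are all nonnegative. This cone is not convex when $n\ge2$. Its best known convex subcone is the NS-psd cone
$$\mathcal M^n_+=\{X\in\mathcal M^n: x^TXx\ge0\ \ \forall x\in\mathbb R^n\}.$$
The symmetric positive semidefinite and positive definite matrices form the sets $\mathcal S^n_+$ and $\mathcal S^n_{++}$. For $l\subseteq\mathcal M^n$, let $\mathcal Mcs(l,\mathcal P_0)$ be the family of maximal convex subcones of $\mathcal P_0$ containing $l$.

The main theorem of Wang, Xiu and Han (Theorem 4.7, [12]) is
$$\mathcal Mcs(\mathcal S^n_{++},\mathcal P_0)=\{\mathcal M^n_+\}.\tag{1.1}$$
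They also showed that the upper, and the lower, triangular matrices with nonnegative diagonal form maximal convex subcones (Theorem 4.10, [12]). Four observations suggest how to go further.

- The row, or column, diagonally dominant matrices with nonnegative diagonal also form a convex subcone of $\mathcal P_0$. One would like a test of maximality that applies to such cones (see Theorem 3.3).
- All the cones named above are preserved by a step of Gaussian elimination; for diagonal dominance see [3]. One may ask which maximal convex subcones share this property (see Theorem 4.5).
- The NS-psd cone is moreover preserved by inversion (see Corollary 4.6).
- The set $\mathcal S^n_{++}$ in (1.1) has dimension $n(n+1)/2$, and a much smaller set might do (see Theorem 5.1).

The closest other work known to us concerns the complex Lyapunov cones, which consist of the matrices $A$ such that $HA$ has positive definite Hermitian part for a fixed nonsingular Hermitian $H$. Cohen and Lewkowicz [4] proved that these are maximal open convex sets of nonsingular matrices and are closed under inversion. Ando [1] characterized them for positive definite $H$. As explained in [7], the properties just named do not suffice for this purpose, and Theorem 4.1 of [7] adds unitary invariance to single out $H=I$. Our characterization of the scalings of $\mathcal M^n_+$ is for real subcones of $\mathcal P_0$ with $n\ge3$, and assumes no such invariance.

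In Section 3 we characterize the maximal convex subcones with nonempty interior, and obtain (1.1) as the Euclidean case of a theorem on absolute norms. In Section 4 we prove the principal result, an explicit classification of the maximal convex subcones closed under Schur complements. It holds in every order and needs no assumption on the interior. In Section 5 we determine exactly which sets $l$ satisfy $\mathcal Mcs(l,\mathcal P_0)=\{\mathcal M^n_+\}$.

## 2 Preliminaries

This section collects the standard facts used later. We assume $n\ge2$, although diagonal blocks may have order one. Convex cones contain the origin, and "subcone" always means a subcone of $\mathcal P_0$ of the appropriate order.

**$P_0$-matrices** Let $\mathcal I_+$ and $\mathcal I_{++}$ be the sets of diagonal matrices with nonnegative and positive diagonal. For $D=\mathrm{diag}(d_1,\dots,d_n)$,
$$\det(X+D)=\sum_\alpha\det X_{\alpha\alpha}\prod_{i\notin\alpha}d_i .$$
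Thus $\mathcal P_0+\mathcal I_+\subseteq\mathcal P_0$, and every member of $\mathcal P_0+\mathcal I_{++}$ has positive principal minors. Moreover,
$$X\in\mathcal P_0\iff X+D\text{ is nonsingular for all }D\in\mathcal I_{++}.\tag{2.1}$$
Indeed, if the determinant never vanishes on the connected set $\mathcal I_{++}$, it is positive there. Letting $d_i\to0$ for $i\in\alpha$ and $d_i\to\infty$ for $i\notin\alpha$ gives $\det X_{\alpha\alpha}\ge0$.

**Maximal convex subcones** By Zorn's lemma, every convex subcone lies in a maximal one. A maximal convex subcone is closed and contains $\mathcal I_+$, since taking the closure and adding $\mathcal I_+$ both preserve convex subcones. For a convex subcone $\mathcal K$, put
$$\mathcal K^\sharp=\{X:X+\mathcal K\subseteq\mathcal P_0\},\qquad \mathcal K^+=\mathcal K+\mathcal I_{++}.$$
If $X\in\mathcal K^\sharp$, then $\mathcal K+\mathbb R_+X$ is a convex subcone. So $\mathcal K^\sharp$ is the union of the members of $\mathcal Mcs(\mathcal K,\mathcal P_0)$. Together with (2.1), this gives two facts.

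**Fact 1** $\mathcal K$ is maximal if and only if $\mathcal K^\sharp=\mathcal K$. If $\mathcal K^\sharp$ lies in a convex subcone $\mathcal C$, then $\mathcal Mcs(\mathcal K,\mathcal P_0)=\{\mathcal C\}$.

**Fact 2** If $\mathcal I_+\subseteq\mathcal K$, then $X\in\mathcal K^\sharp$ if and only if $X+B$ is nonsingular for all $B\in\mathcal K^+$.

**Tangent half-spaces** A supporting half-space of a convex set is *tangent* if its boundary is the only supporting hyperplane at some point. A closed convex set with nonempty interior is the intersection of its tangent half-spaces (Theorem 18.8, [11]).

**Monotone sets** A set $T\subseteq\mathbb R^2$ is *monotone* if $(s-s')(t-t')\ge0$ for all $(s,t),(s',t')\in T$. By Minty's theorem [10], a monotone set is maximal monotone if and only if it meets every line $s+t=r$. It is then closed, and the point of intersection is unique and continuous in $r$.

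**Basic notations**

$e_i$, $E^{ij}$: the $i$th coordinate vector, and the matrix $e_ie_j^T$.

$X^*$: the adjugate of $X$.

$\mathcal Kx$: the set $\{Ax:A\in\mathcal K\}$.

$Inv(\mathcal K)$: the closure of $\{A^{-1}:A\in\mathcal K\text{ nonsingular}\}$.

$\Lambda(\mathcal K)$: the set of rank-one matrices in $Inv(\mathcal K)$.

## 3 Characterization of maximal convex subcones

We begin with two lemmas. The first extends the rank-one determinant argument used in Proposition 4.4 of [12].

**Lemma 3.1** *Let $\mathcal K$ be a convex subcone.*

*(i) $tr(ZX)\ge0$ for all $Z\in\Lambda(\mathcal K)$ and $X\in\mathcal K^\sharp$.*

*(ii) If $I\in\mathcal K$ and $A\in\mathcal K$ has rank $n-1$, then $A^*\in\Lambda(\mathcal K)$.*

**Proof.** (i) Let $B_k\in\mathcal K$ and $B_k^{-1}\to Z$. For $t>0$ we have $B_k+tX\in\mathcal P_0$ and $\det B_k>0$, so $\det(I+tB_k^{-1}X)\ge0$. In the limit, $1+t\,tr(ZX)\ge0$. Now let $t\to\infty$.

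(ii) The matrix $A^*$ has rank one. It is the limit of $\det(A+\varepsilon I)(A+\varepsilon I)^{-1}\in Inv(\mathcal K)$ as $\varepsilon\downarrow0$. □

The second lemma is a version for convex cones of the sign criterion of Fiedler and Pták [5]. For $x\ne0$, set
$$Y_{\mathcal K}(x)=\{y\in\mathbb R^n: y^Tx=1,\ y^TAx\ge0\ \ \forall A\in\mathcal K\}.$$

**Lemma 3.2** *A convex cone $\mathcal K\supseteq\mathcal I_+$ lies in $\mathcal P_0$ if and only if $Y_{\mathcal K}(x)\neq\emptyset$ for all $x\ne0$.*

**Proof.** If $y\in Y_{\mathcal K}(x)$, the numbers $x_iy_i$ are nonnegative and sum to one. Hence $y^T(A+D)x>0$ for $A\in\mathcal K$ and $D\in\mathcal I_{++}$. Sufficiency follows from (2.1).

Conversely, let $\mathcal K\subseteq\mathcal P_0$, and let $\alpha$ be the support of $x$. Suppose $-x\in cl(\mathcal Kx)$. Then some $A\in\mathcal K$ has $d_i:=-(Ax)_i/x_i>0$ for all $i\in\alpha$. This gives $(A_{\alpha\alpha}+\mathrm{diag}(d_i))x_\alpha=0$, contrary to (2.1). Separating $-x$ from the closed convex cone $cl(\mathcal Kx)$ and rescaling yields a member of $Y_{\mathcal K}(x)$. □

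**Theorem 3.3** *A convex subcone $\mathcal C$ with nonempty interior is maximal if and only if*
$$\mathcal C=\{X: tr(ZX)\ge0\ \ \forall Z\in\Lambda(\mathcal C)\}.\tag{3.1}$$
*Condition (3.1) is sufficient also when the interior is empty.*

**Proof.** By Lemma 3.1, the right side of (3.1) contains $\mathcal C^\sharp\supseteq\mathcal C$. Sufficiency follows from Fact 1.

Now let $\mathcal C$ be maximal, and fix $P\in int(\mathcal C)$. Let $\{X:tr(NX)\ge0\}$, with $\|N\|=1$, be tangent to $\mathcal C$ at a point $A$. Since the tangent half-spaces cut out $\mathcal C$, it suffices to prove $N\in\Lambda(\mathcal C)$.

We have $tr(NA)=0<tr(NP)$, so $A-P/k\notin\mathcal C=\mathcal C^\sharp$. By Fact 2, there is $Q_k\in\mathcal C^+$ such that $A-P/k+Q_k$ is singular. The matrix $B_k=A+Q_k\in\mathcal C^+$ is nonsingular, and its least singular value satisfies $\sigma_n(B_k)\le\|P\|/k$.

We claim that if, along a subsequence, unit vectors $x_k\to x$ satisfy $B_kx_k\to0$, then $x$ spans the range of $N$. By Lemma 3.2, choose unit vectors $y_k$ with $y_k^TXx_k\ge0$ for all $X\in\mathcal C$. We may assume $y_k\to y$. Then
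$$0\le y_k^TAx_k\le y_k^TB_kx_k\to0.$$
So the nonzero functional $X\mapsto y^TXx=tr(xy^TX)$ supports $\mathcal C$ at $A$. Uniqueness of the supporting hyperplane gives $N=xy^T$, which proves the claim.

Applied to the last right singular vectors of $B_k$, the claim shows that $N$ has rank one. It also shows that $\sigma_{n-1}(B_k)$ is bounded away from zero, since otherwise two orthogonal unit vectors would each span the range of $N$. The claim for the transposed cone shows that every limit of the last left singular vectors spans the range of $N^T$.

The singular value decomposition now gives $\sigma_n(B_k)B_k^{-1}\to\pm N$ along a subsequence. This limit lies in $\Lambda(\mathcal C)$. Lemma 3.1 (i) with $X=P$ excludes the minus sign. □

Let $\nu$ be a norm on $\mathbb R^n$ with dual norm $\nu'$. Call $(x,y)$ a *dual pair* if $\nu(x)=\nu'(y)=y^Tx=1$. The *accretive* matrices, which are the negatives of the dissipative ones of Lumer and Phillips [8], form the convex cone
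$$\mathcal A_\nu=\{X:y^TXx\ge0\text{ for all dual pairs }(x,y)\}.$$
It has $I$ in its interior. The norm is *absolute* if it is unchanged by changing signs of coordinates.

**Theorem 3.4** *If $\nu$ is absolute and $l_\nu=\{I-xy^T:(x,y)\text{ is a dual pair}\}$, then $\mathcal Mcs(l_\nu,\mathcal P_0)=\{\mathcal A_\nu\}$.*

**Proof.** A dual pair has $x_iy_i\ge0$, since otherwise changing the sign of $x_i$ would raise $y^Tx$ above one. So $\mathcal I_+\subseteq\mathcal A_\nu$. Every $x$ with $\nu(x)=1$ belongs to a dual pair, and Lemma 3.2 gives $\mathcal A_\nu\subseteq\mathcal P_0$.

For dual pairs $(x,y)$ and $(u,v)$,
$$v^T(I-xy^T)u=1-(v^Tx)(y^Tu)\ge0.$$
Hence $\mathcal K=cone(l_\nu)+\mathcal I_+\subseteq\mathcal A_\nu$. The projection $I-xy^T$ has rank $n-1$ and adjugate $xy^T$. Lemma 3.1 gives $\mathcal K^\sharp\subseteq\mathcal A_\nu$, and Fact 1 applies. □

For the Euclidean norm, $\mathcal A_\nu=\mathcal M^n_+$ and $l_\nu\subseteq cl(\mathcal S^n_{++})$. Thus Theorem 3.4 contains (1.1).

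Write $\mathcal A^n_p$ for the cone of the $\ell_p$ norm. For $1\le p<\infty$, let $J_p(x)_i=\mathrm{sgn}(x_i)|x_i|^{p-1}$, read as zero when $x_i=0$. Then
$$\mathcal A^n_p=\{X:J_p(x)^TXx\ge0\ \ \forall x\},\qquad \mathcal A^n_\infty=\{X:X^T\in\mathcal A^n_1\}.\tag{3.2}$$
For $p=1$, both the definition and (3.2) amount to $X_{jj}\ge\sum_{i\ne j}|X_{ij}|$ for all $j$. This follows by taking $x$ near $e_j$ in one direction, and from the triangle inequality in the other. So the two diagonally dominant cones are maximal.

In order two we can list all maximal convex subcones. Put
$$q_X(s,t)=X_{11}+X_{12}s+X_{21}t+X_{22}st,\qquad G(s,t)=\begin{pmatrix}st&-t\\-s&1\end{pmatrix},$$
$$\mathcal C_T=\{X\in\mathcal M^2:X_{22}\ge0,\ q_X\ge0\text{ on }T\}.$$
The section $X_{22}=1$ of $\mathcal C_T$ is, up to signs, the epigraph of the Fitzpatrick function of $T$. The next proposition is essentially a homogeneous form, in dimension one, of results of Fitzpatrick [6] and of Martínez-Legaz and Svaiter [9]. We give a direct proof.

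**Proposition 3.5** *The map $T\mapsto\mathcal C_T$ is a bijection from the maximal monotone subsets of $\mathbb R^2$ containing the origin onto the maximal convex subcones of order two. Moreover, $T=\{(s,t):q_X(s,t)\ge0\ \forall X\in\mathcal C_T\}$, and $G(s,t)\in\mathcal C_T$ for $(s,t)\in T$.*

**Proof.** Direct computation gives
$$q_{G(s,t)}(s',t')=(s-s')(t-t'),\tag{3.3}$$
$$\det(X+G(s,t))-\det X=tr(G(s,t)^*X)=q_X(s,t),\tag{3.4}$$
$$X_{22}\,q_X(s,t)=(X_{22}s+X_{21})(X_{22}t+X_{12})+\det X.\tag{3.5}$$

Let $T\ni(0,0)$ be maximal monotone. Then $\mathcal I_+\subseteq\mathcal C_T$, and the members of $\mathcal C_T$ have nonnegative diagonal. Suppose $X\in\mathcal C_T$ has $\det X<0$. After adding $\varepsilon E^{22}$ and scaling, we may assume $X_{22}=1$. By (3.5), $(s+X_{21})(t+X_{12})>0$ on $T$. Maximality puts $(-X_{21},-X_{12})$ in $T$, which contradicts this strict inequality. Hence $\mathcal C_T\subseteq\mathcal P_0$. By (3.3), $G(s,t)\in\mathcal C_T$ for $(s,t)\in T$. Lemma 3.1 and (3.4) then give $\mathcal C_T^\sharp=\mathcal C_T$.

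Conversely, let $\mathcal C$ be maximal and let $T=\{(s,t):q_X(s,t)\ge0\ \forall X\in\mathcal C\}$. This set contains the origin. If $(s,t)\in T$, then $st\ge0$, and (3.4) shows $G(s,t)\in\mathcal C^\sharp=\mathcal C$. So $T$ is monotone by (3.3).

Fix $r$. For $X\in\mathcal C^+$, the quadratic $f_X(s)=q_X(s,r-s)$ is strictly concave, and by (3.5) it is positive somewhere. Thus $\{f_X\ge0\}$ is a nonempty compact interval. Suppose two such intervals were disjoint. At a point between them, both quadratics would be negative and their derivatives would have opposite signs. A convex combination would have a negative maximum there, which is impossible because $\mathcal C^+$ is convex.

The intervals therefore have a common point. Since $\mathcal C^+$ is dense in $\mathcal C$, the set $T$ meets the line $s+t=r$. Hence $T$ is maximal monotone, and $\mathcal C\subseteq\mathcal C_T$ is an equality. Finally, if $\mathcal C=\mathcal C_{T'}$ with $T'$ maximal monotone, then $T'\subseteq T$, so $T'=T$. □

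## 4 Relation with Schur complements

**Definition 4.1** *For $A_{kk}>0$, let*
$$S_k(A)=A-\frac{Ae_ke_k^TA}{A_{kk}}.$$
*A cone $\mathcal C$ is Schur-closed if $S_k(A)\in\mathcal C$ whenever $A\in\mathcal C$ and $A_{kk}>0$.*

Thus $S_k(A)$ is the Schur complement of $A_{kk}$, with a zero row and column inserted in position $k$. Transposition and the scalings $X\mapsto D_1XD_2$, with $D_1,D_2\in\mathcal I_{++}$, preserve $\mathcal P_0$ and commute with $S_k$.

For a nonempty index set $\alpha$, let $\mathcal C[\alpha]=\{A_{\alpha\alpha}:A\in\mathcal C\}$. If $X$ is indexed by $\alpha$, let $\widehat X\in\mathcal M^n$ be its extension by zeros.

**Lemma 4.2** *Let $\mathcal C$ be a Schur-closed maximal convex subcone.*

*(i) $\mathcal C[\alpha]$ is a Schur-closed maximal convex subcone, and $\widehat X\in\mathcal C$ for all $X\in\mathcal C[\alpha]$.*

*(ii) For distinct $i,j,k$ and $X,Y\in\mathcal C$, some $A\in\mathcal C$ has $A_{ik}=-X_{ij}Y_{jk}$.*

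**Proof.** (i) Let $\beta$ be the complement of $\alpha$, and take $X\in\mathcal C[\alpha]^\sharp$ and $B\in\mathcal C^+$. Write $B=B_0+\varepsilon\widehat{I_{\alpha\alpha}}$ with $B_0\in\mathcal C^+$ and $\varepsilon>0$. The principal minors of $B_0$ are positive, so we can apply $S_k$ to it successively for $k\in\beta$. Hence the Schur complement $R$ of $(B_0)_{\beta\beta}$ in $B_0$ lies in $\mathcal C[\alpha]$, and
$$\det(\widehat X+B)=\det B_{\beta\beta}\,\det(X+R+\varepsilon I)>0.$$
By Fact 2, $\widehat X\in\mathcal C^\sharp=\mathcal C$, and so $X\in\mathcal C[\alpha]$. This proves maximality and the assertion about $\widehat X$. Also, $S_k(A_{\alpha\alpha})=S_k(A)_{\alpha\alpha}$ for $k\in\alpha$, so $\mathcal C[\alpha]$ is Schur-closed.

(ii) Let $\alpha=\{i,j\}$ and $\gamma=\{j,k\}$. By (i), $B=\widehat{X_{\alpha\alpha}}+\widehat{Y_{\gamma\gamma}}+I\in\mathcal C$. Take $A=B_{jj}S_j(B)$. □

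Let $\alpha_1,\dots,\alpha_m$ be an ordered partition of $\{1,\dots,n\}$, and let $\mathcal C_r$ be a set of matrices indexed by $\alpha_r$. Define
$$\mathcal U(\mathcal C_1,\dots,\mathcal C_m)=\{X: X_{\alpha_r\alpha_r}\in\mathcal C_r\ \ \forall r,\quad X_{\alpha_r\alpha_s}=0\ \ \forall r>s\}.$$
The blocks above the diagonal are unrestricted.

**Lemma 4.3** *(i) If all $\mathcal C_r$ are Schur-closed maximal convex subcones, then so is $\mathcal U=\mathcal U(\mathcal C_1,\dots,\mathcal C_m)$.*

*(ii) The cones $\mathcal A^n_p$, $1\le p\le\infty$, and all maximal convex subcones of order at most two, are Schur-closed.*

**Proof.** (i) Principal minors factor over the diagonal blocks, so $\mathcal U\subseteq\mathcal P_0$. Let $X\in\mathcal U^\sharp$. Then $X_{\alpha_r\alpha_r}\in\mathcal C_r^\sharp=\mathcal C_r$. If $i\in\alpha_r$, $j\in\alpha_s$ and $r<s$, then $tE^{ij}\in\mathcal U$ for every real $t$. Hence $X_{ii}X_{jj}-(X_{ij}+t)X_{ji}\ge0$ for all $t$, and $X_{ji}=0$. So $\mathcal U$ is maximal. For $k\in\alpha_r$, the operation $S_k$ keeps the block triangular form, acts as $S_k$ on the $r$th diagonal block, and leaves the other diagonal blocks unchanged.

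(ii) Let $p<\infty$, $A\in\mathcal A^n_p$ and $A_{kk}>0$. Given $x$, put $x'=x-A_{kk}^{-1}(Ax)_ke_k$. Then $Ax'=S_k(A)x$ has $k$th entry zero, and $x'$ differs from $x$ only in position $k$. Therefore
$$J_p(x)^TS_k(A)x=J_p(x')^TAx'\ge0.$$
The case $p=\infty$ follows by transposition. In order at most two, $S_k(A)\in\mathcal I_+$ for $A\in\mathcal P_0$. □

The next proposition is the heart of the classification. The way in which the exponent $p$ emerges from three coordinates is analogous to Bohnenblust's characterization of the $\ell_p$ norms [2], although no norm is given here.

**Proposition 4.4** *Let $n\ge3$, and let $\mathcal C$ be a Schur-closed maximal convex subcone on which no entry vanishes identically. Then $\mathcal C=D_1\mathcal A^n_pD_2$ for some $p\in[1,\infty]$ and $D_1,D_2\in\mathcal I_{++}$.*

**Proof.** For $i\ne j$, define
$$T_{ij}=\{(s,t):(e_i+te_j)^TA(e_i+se_j)\ge0\ \ \forall A\in\mathcal C\},\qquad H_{ij}=\{(s,t)\in T_{ij}:st>0\}.$$
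By Lemma 4.2 (i) and Proposition 3.5, $T_{ij}$ is maximal monotone, contains the origin, and satisfies
$$G_{ij}(s,t):=(te_i-e_j)(se_i-e_j)^T\in\mathcal C\quad\text{for }(s,t)\in T_{ij}.\tag{4.1}$$
We multiply and invert pairs coordinatewise. Dividing the defining inequality by $st$ shows that $H_{ji}=\{g^{-1}:g\in H_{ij}\}$.

*Step 1: each $H_{ij}$ meets both the positive and the negative quadrant.*

Call an off-diagonal position $(i,k)$ *signed* if $\epsilon_{ik}A_{ik}\ge0$ on $\mathcal C$ for some $\epsilon_{ik}\in\{1,-1\}$. This sign is unique, because the entry does not vanish identically. Suppose $(i,k)$ is signed, and let $j$ be a third index. Lemma 4.2 (ii) gives
$$\epsilon_{ik}X_{ij}Y_{jk}\le0\quad\forall X,Y\in\mathcal C.$$
So $(i,j)$ and $(j,k)$ are signed, with $\epsilon_{ij}\epsilon_{jk}=-\epsilon_{ik}$. The same argument for $(i,j)$, with third index $k$, shows that $(k,j)$ is signed and $\epsilon_{ik}\epsilon_{kj}=-\epsilon_{ij}$. Hence $\epsilon_{kj}=\epsilon_{jk}$.

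On the other hand, $A_{jj}+\epsilon_{jk}A_{jk}\ge0$ on $\mathcal C$, so $(\epsilon_{jk},0)\in T_{jk}$. By (4.1), $\mathcal C$ contains $G_{jk}(\epsilon_{jk},0)$, whose $(k,j)$ entry is $-\epsilon_{jk}$. This contradiction shows that no position is signed.

If $H_{ij}$ missed the positive quadrant, Minty's theorem would put $(r,0)$ or $(0,r)$ in $T_{ij}$ for each $r>0$. One alternative would occur for arbitrarily large $r$, forcing $A_{ij}\ge0$ on $\mathcal C$ or $A_{ji}\ge0$ on $\mathcal C$. This is impossible. The negative quadrant is treated in the same way.

*Step 2: the inequalities for pairs of indices can be joined.*

Fix $i$. We claim that
$$x_i=y_i=1,\ \ (x_j,y_j)\in T_{ij}\ \forall j\ne i\quad\Longrightarrow\quad y^TAx\ge0\ \ \forall A\in\mathcal C.\tag{4.2}$$
The matrix $B=\sum_{j\ne i}G_{ij}(x_j,y_j)$ lies in $\mathcal C$ and satisfies $Bx=0$ and $y^TB=0$. Deleting its $i$th row and column leaves the identity. So $B$ has rank $n-1$ and $B^*=xy^T$. Lemma 3.1 proves (4.2).

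Now take distinct $i,j,k$, a pair $g=(s,t)\in H_{ij}$, and $(s',t')\in T_{ik}$. Use these two pairs in (4.2), with $(0,0)$ at all remaining indices. Apply the resulting inequality to $\widehat{A_{\gamma\gamma}}\in\mathcal C$, where $\gamma=\{j,k\}$ and $A\in\mathcal C$. We obtain
$$(te_j+t'e_k)^TA(se_j+s'e_k)\ge0.$$
Dividing by $st$ gives $g^{-1}T_{ik}\subseteq T_{jk}$. Since $st>0$, both sides are maximal monotone. Therefore
$$T_{ik}=g\,T_{jk}\quad\text{for all }g\in H_{ij}.\tag{4.3}$$

*Step 3: after a scaling, all $H_{ij}$ equal one group.*

By Step 1, choose $(s_j,t_j)\in H_{1j}$ with positive coordinates for $j\ge2$. Replace $\mathcal C$ by
$$\mathrm{diag}(1,t_2,\dots,t_n)\;\mathcal C\;\mathrm{diag}(1,s_2,\dots,s_n).$$
Then $(1,1)$ lies in every $H_{1j}$ and $H_{j1}$. By (4.3) with $i=1$, it lies in every $H_{jk}$. Hence (4.3) gives $H_{ik}=H_{jk}$ for all distinct $i,j,k$, and inversion gives $H_{ki}=H_{kj}$.

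As $n\ge3$, any two ordered pairs of distinct indices are connected by such changes of one index. So all $H_{ij}$ equal one set $H$. It contains $(1,1)$, and $gH=H$ for all $g\in H$ by (4.3). Thus $H$ is a group.

*Step 4: identification of $H$.*

Let $H_+$ be the part of $H$ in the positive quadrant. The set
$$L=\{(\log s,\log t):(s,t)\in H_+\}$$
is a closed additive subgroup of $\mathbb R^2$, and it is monotone. It is not discrete, because $T_{12}$ is a continuous curve through $(1,1)$. So $L$ contains a line through the origin. A monotone line is maximal monotone, hence $L$ equals that line. Thus
$$H_+=\{(\lambda^a,\lambda^b):\lambda>0\},\qquad a,b\ge0,\quad(a,b)\ne(0,0).$$
By Step 1, $H$ contains some $(-s,-t)$ with $s,t>0$. Then $(s^2,t^2)\in H_+$, so $(s,t)\in H_+$ and $(-1,-1)\in H$. Consequently $H=H_+\cup(-H_+)$.

If $a>0$, put $p=1+b/a$. Then $H=\{(s,\mathrm{sgn}(s)|s|^{p-1}):s\ne0\}$. Every nonzero $x$ is a multiple of a vector with some coordinate equal to one. So (4.2) gives $J_p(x)^TAx\ge0$ for all $x$ and all $A\in\mathcal C$, that is, $\mathcal C\subseteq\mathcal A^n_p$.

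If $a=0$, then $H=\{(\mathrm{sgn}(t),t):t\ne0\}$. Now (4.2) gives $y^TAJ_1(y)\ge0$ for all $y$, that is, $\mathcal C\subseteq\mathcal A^n_\infty$.

In both cases, maximality gives equality. Undoing the scaling finishes the proof. □

We can now state the main theorem.

**Theorem 4.5** *A set $\mathcal C\subseteq\mathcal M^n$ is a Schur-closed maximal convex subcone of $\mathcal P_0$ if and only if $\mathcal C=\mathcal U(\mathcal C_1,\dots,\mathcal C_m)$ for an ordered partition of $\{1,\dots,n\}$, where each $\mathcal C_r$ is one of the following:*

*(i) $\mathbb R_+$, in order one;*

*(ii) $\mathcal C_T$, in order two, with $T$ maximal monotone and containing the origin;*

*(iii) $D_1\mathcal A^k_pD_2$, in order $k\ge3$, with $1\le p\le\infty$ and $D_1,D_2\in\mathcal I_{++}$.*

**Proof.** Sufficiency follows from Theorem 3.4, Proposition 3.5 and Lemma 4.3.

For necessity, write $i\to j$ if $A_{ij}\ne0$ for some $A\in\mathcal C$. This relation is reflexive since $I\in\mathcal C$, and transitive by Lemma 4.2 (ii). Any two indices are comparable. Otherwise $\mathcal C[\{i,j\}]$ would consist of nonnegative diagonal matrices and be properly contained in $\mathcal M^2_+$, contrary to Lemma 4.2 (i).

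Hence the classes of mutually related indices can be ordered as $\alpha_1,\dots,\alpha_m$ so that, for $i\in\alpha_r$ and $j\in\alpha_s$, we have $i\to j$ exactly when $r\le s$. Then
$$\mathcal C\subseteq\mathcal U(\mathcal C[\alpha_1],\dots,\mathcal C[\alpha_m])\subseteq\mathcal P_0,$$
and the first inclusion is an equality by maximality. Each $\mathcal C[\alpha_r]$ is a Schur-closed maximal convex subcone on which no entry vanishes identically. In order one it is $\mathbb R_+$. Propositions 3.5 and 4.4 identify it in the other orders. □

The cones found in [12] correspond to a single block with $p=2$, and to two orderings of $n$ blocks of order one.

For $n=3$, Schur-closedness is already a real restriction. Take $\nu(x)=\max\{|x_1|+|x_2|,|x_3|\}$. For the maximal cone $\mathcal A_\nu$, the set $T_{12}$ contains $(s,1)$ for all $s>0$, while $T_{13}$ contains $(1,t)$ for all $t>0$. No scaling can give $H_{12}=H_{13}$ as in Step 3, so $\mathcal A_\nu$ is not Schur-closed.

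The classification also yields a converse to the maximality of $\mathcal M^n_+$.

**Corollary 4.6** *Let $\mathcal C$ be a maximal convex subcone.*

*(i) $Inv(\mathcal C)$ is convex if and only if $\mathcal C$ is as in Theorem 4.5, with $p=2$ in every block of order at least three.*

*(ii) Suppose $n\ge3$ and $int(\mathcal C)\ne\emptyset$. Then $\mathcal C$ contains the inverses of all its nonsingular members if and only if $\mathcal C=D\mathcal M^n_+$ for some $D\in\mathcal I_{++}$.*

**Proof.** (i) The cone $Inv(\mathcal C)$ contains $\mathcal I_+$. The inverse of each of its nonsingular members lies in $\mathcal C$, because $\mathcal C$ is closed. If $Inv(\mathcal C)$ is convex, then for $B\in\mathcal C^+$ and $t>0$,
$$(B^{-1}+tE^{kk})^{-1}=B-\frac{t}{1+tB_{kk}}Be_ke_k^TB\in\mathcal C.$$
Letting $t\to\infty$ and using the density of $\mathcal C^+$ shows that $\mathcal C$ is Schur-closed.

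It remains to examine the cones of Theorem 4.5. For them,
$$Inv(\mathcal C)=\mathcal U(Inv(\mathcal C_1),\dots,Inv(\mathcal C_m)),$$
so we may treat each block separately. Order one is trivial. In order two, $Inv(\mathcal C_r)$ is the image of $\mathcal C_r$ under the linear map $A\mapsto A^*$, and is convex. Scalings do not affect convexity, and $Inv(\mathcal M^k_+)=\mathcal M^k_+$.

Finally, suppose that $k\ge3$ and $Inv(\mathcal A^k_p)$ is convex. A nonzero $x\in\{0,1,-1\}^k$ forms a dual pair with itself, up to positive factors. By Theorem 3.4 and Lemma 3.1 (ii), $xx^T\in Inv(\mathcal A^k_p)$. With $u=e_1+e_2+e_3$ and $v=e_1-e_2$, it follows that
$$Q=uu^T+vv^T+\sum_{i>3}E^{ii}\in Inv(\mathcal A^k_p).$$
This symmetric positive semidefinite matrix has kernel spanned by $w=e_1+e_2-2e_3$. Hence
$$ww^T/6=\lim_{\varepsilon\downarrow0}\varepsilon(Q+\varepsilon I)^{-1}\in\mathcal A^k_p.$$
For $p<\infty$, testing (3.2) at $e_1+se_3$ gives $(1-2s^{p-1})(1-2s)\ge0$ for all $s>0$. The first factor must vanish at $s=1/2$, so $p=2$. Since $ww^T$ is symmetric, the exclusion of $p=1$ also excludes $p=\infty$.

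(ii) If $\mathcal C$ is closed under inversion, then $Inv(\mathcal C)=\mathcal C$ is convex. Nonempty interior forces $m=1$. By (i) and congruence invariance, $\mathcal C=D_1\mathcal M^n_+D_2=D_1D_2^{-1}\mathcal M^n_+$. Conversely, for nonsingular $M\in\mathcal M^n_+$,
$$(DM)^{-1}=D(D^{-1}M^{-1}D^{-1})\in D\mathcal M^n_+.\qquad\square$$

The restriction $n\ge3$ in (ii) is needed. Let $T$ consist of the points $(r,r^2)$ and $(-r^2,-r)$ with $r\ge0$. Then $I\in int(\mathcal C_T)$, and the identity $q_{X^*}(s,t)=st\,q_X(-1/t,-1/s)$ shows that $\mathcal C_T$ is closed under inversion. However, the monotone set of each $D\mathcal M^2_+$ is a line.

## 5 Generating sets of NS-psd cone

Say that $l\subseteq\mathcal M^n_+$ *determines* $\mathcal M^n_+$ if $\mathcal Mcs(l,\mathcal P_0)=\{\mathcal M^n_+\}$. Equivalently, a matrix $X$ is NS-psd exactly when $X+cone(l)\subseteq\mathcal P_0$. We now find all such sets.

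**Theorem 5.1** *A set $l\subseteq\mathcal M^n_+$ determines $\mathcal M^n_+$ if and only if*
$$x^\perp\subseteq cl\big(cone(l)\,x\big)\tag{5.1}$$
*for all $x$ in a dense subset of the Euclidean unit sphere.*

**Proof.** For sufficiency, let $\mathcal C\in\mathcal Mcs(l,\mathcal P_0)$, and let the unit vector $x$ satisfy (5.1). By Lemma 3.2, there is $y\in Y_{\mathcal C}(x)$. It is nonnegative on $x^\perp$, so $y=x$. By density, $\mathcal C\subseteq\mathcal M^n_+$, and maximality gives equality.

For necessity, put $\mathcal K=cone(l)+\mathcal I_+$, so that $\mathcal K^\sharp=\mathcal M^n_+$. Let $\Omega$ be the set of unit vectors with no zero coordinate. For $x\in\Omega$ we have $x\in Y_{\mathcal K}(x)$, and each $y\in Y_{\mathcal K}(x)$ satisfies $0\le x_iy_i\le1$. Thus $Y_{\mathcal K}$ is locally bounded on $\Omega$ and has closed graph. For each $v\in\mathbb R^n$, the function
$$h_v(x)=\max\{(y-x)^Tv:y\in Y_{\mathcal K}(x)\}\ge0$$
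is therefore upper semicontinuous on $\Omega$.

We show that the open set $\{h_v<\delta\}$ is dense for every $\delta>0$. Otherwise $h_v\ge\delta$ near some $u\in\Omega$. Put
$$A=I-uu^T+vu^T-uv^T\in\mathcal M^n_+.$$
As $x\to u$, we have $Ax=v-(v^Tu)x+o(1)$. If $y$ attains $h_v(x)$, then $y$ stays bounded and $(y-x)^Tx=0$. Hence
$$y^TAx=x^TAx+(y-x)^TAx\ge h_v(x)+o(1)\ge\delta/2$$
on an open neighborhood $U$ of $u$ in the sphere.

Choose $0<\varepsilon\le\delta/2$ such that $x^TAx=1-(u^Tx)^2\ge\varepsilon$ for all unit vectors $x\notin U\cup(-U)$. Let $X=A-\varepsilon I$. For every unit $x$, some $y\in Y_{\mathcal K}(x)$ has $y^TXx\ge0$: use the maximizer on $U$, its negative on $-U$, and $y=x$ elsewhere. Lemma 3.2 gives $\mathcal K+\mathbb R_+X\subseteq\mathcal P_0$. So $X\in\mathcal K^\sharp=\mathcal M^n_+$, contrary to $u^TXu=-\varepsilon$.

Apply Baire's theorem with $v=\pm e_i$ and $\delta=1,\frac12,\frac13,\dots$. It follows that $Y_{\mathcal K}(x)=\{x\}$ on a dense subset of $\Omega$.

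Fix such an $x$, and let $w$ belong to the dual cone of $cone(l)x$. For small $\eta>0$, the vector $x+\eta w$ has the same coordinate signs as $x$, so a positive multiple of it lies in $Y_{\mathcal K}(x)$. Hence $w\in\mathbb Rx$. Taking dual cones gives (5.1). □

**Corollary 5.2** *Let $n\ge2$.*

*(i) The least cardinality of a set determining $\mathcal M^n_+$ is $n$. It is attained by the matrices $W_i=E^{i,i+1}-E^{i+1,i}$, $1\le i<n$, together with $-\sum_{i<n}W_i$.*

*(ii) Among sets $l\subseteq\mathcal S^n_+$ determining $\mathcal M^n_+$, the least value of $\dim span(l)$ is $n+1$. No such set is finite.*

**Proof.** (i) The given matrices generate the subspace $span\{W_1,\dots,W_{n-1}\}$ as a cone. If $x$ has no zero coordinate, the vectors $W_ix=x_{i+1}e_i-x_ie_{i+1}$ form a basis of $x^\perp$. So (5.1) holds.

Conversely, let $l$ be finite and let $x$ satisfy (5.1). The cone $cone(l)x$ is closed and lies in $\{z:x^Tz\ge0\}$. Hence $x^\perp$ is positively spanned by those vectors $Ax$, $A\in l$, that lie in it. Positively spanning a space of dimension $n-1\ge1$ requires at least $n$ vectors.

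(ii) Let $l$ be the cone of positive semidefinite matrices of the form $\begin{pmatrix}a&z^T\\z&bI\end{pmatrix}$. Its span has dimension $n+1$. It contains $I$ and all the matrices
$$\begin{pmatrix}z^Tz&-z^T\\-z&I\end{pmatrix},$$
which have rank $n-1$ and adjugate $xx^T$, where $x=(1,z^T)^T$. Lemma 3.1 gives $l^\sharp\subseteq\mathcal M^n_+$. By Fact 1, $l$ determines $\mathcal M^n_+$.

Conversely, let $l\subseteq\mathcal S^n_+$ determine $\mathcal M^n_+$, and put $V=span(l)$. Take $x$ satisfying (5.1), a vector $0\ne v\in x^\perp$, and $A_k\in cone(l)$ with $A_kx\to v$. For $A\in\mathcal S^n_+$, the equality $x^TAx=0$ implies $Ax=0$. So no $A\in\mathcal S^n_+$ has $Ax=v$. Thus $cone(l)x$ is not closed, which shows that $l$ is infinite.

For the same reason, $\|A_k\|\to\infty$. A limit point of $A_k/\|A_k\|$ is a nonzero $A\in V$ with $Ax=0$. Also, $Vx$ contains $x^\perp$, and $x^TA_kx>0$ for large $k$, so $Vx=\mathbb R^n$. The map $A\mapsto Ax$ on $V$ is therefore onto and has a nonzero kernel. Hence $\dim V\ge n+1$. □

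## 6 Conclusions

The theorem of Wang, Xiu and Han is the Euclidean case of Theorem 3.4, and Theorem 5.1 gives the exact form of its hypothesis. Theorem 3.3 characterizes maximality for every convex subcone with nonempty interior. Theorem 4.5 shows that the maximal convex subcones preserved by Gaussian elimination are built from $\ell_p$-accretive blocks and blocks of order at most two.

Two questions remain open here. We do not know whether (3.1) is necessary for maximality when the interior is empty. For $n\ge3$, we have no explicit list of the maximal convex subcones that are not Schur-closed.
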